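\documentclass[11pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\diag}{diag}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}

\title{Attainable Accuracy of $QR$ Factorization in an Oblique Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study how accurately the $QR$ factors of an $m\times n$ matrix $Z$, in the inner product of a symmetric positive definite matrix $A$, can be delivered in a floating point format with unit roundoff $u$. The known worst case bounds are of order $u\kappa(A)^{1/2}$ for the relative residual and $u\kappa(A)$ for the loss of orthogonality. We reduce them to $cn^2u$ and $cn^{3/2}u\kappa(A)^{1/2}$ for every $Z$, provided that $m^{3/2}nu\kappa(A)^{1/2}$ is sufficiently small. The algorithm is deterministic, has polynomial cost, and multiplies by $A$ once. It permutes the columns of $Z$, uses doubled precision for intermediate results, and stores one block of $R$ as a product. With an explicit $R$, the bounds hold with larger powers of $n$, after a search whose cost is exponential in $n$ and independent of $m$. We also prove two lower bounds that apply to all algorithms. Without pivoting, and for $\kappa(A)$ up to order $u^{-2/3}$, a loss of orthogonality below $\kappa(A)^{-1/2}$ can force a relative residual of order $u\kappa(A)^{1/2}$. With any pivoting, and for $\kappa(A)$ up to order $u^{-1}$, a small residual can force a loss of orthogonality of order $u\kappa(A)^{1/2}$.

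\section{Introduction}

Let $A\in\R^{m\times m}$ be symmetric positive definite, let $\|x\|_A=(x^TAx)^{1/2}$, and let $Z\in\R^{m\times n}$ be nonzero, with $m\ge n$. An oblique $QR$ factorization writes $Z=QR$ with $Q^TAQ=I$ and $R$ upper triangular. Computed factors $\tilde Q$ and $\tilde R$ are judged by the residual, or representativity error, $\|Z-\tilde Q\tilde R\|_2$, and by the loss of orthogonality $\|\tilde Q^TA\tilde Q-I\|_2$.

The CHOLQR algorithm takes $R$ to be the Cholesky factor of $Z^TAZ$. Lowery and Langou \cite{LL} introduced PRE-CHOLQR, which computes a Euclidean factorization $Z=YS$ and then uses CHOLQR to obtain $Y=QU$. They proved \cite[Thm 3.1]{LL} that
\begin{align}
\|Z-\tilde Q\tilde R\|_2&\le cmn^2u\,\|\tilde Q\|_2\|\tilde U\|_2\|\tilde S\|_2,\label{old1}\\
\|\tilde Q^TA\tilde Q-I\|_2&\le cmn^2u\,\|A\|_2\|\tilde Q\|_2^2+\Oh(u^2).\label{old2}
\end{align}
In the worst case these bounds are of order $u\kappa(A)^{1/2}\|Z\|_2$ and $u\kappa(A)$. Lowery and Langou regard \eqref{old2} as the best one can expect, since evaluating $\tilde Q^TA\tilde Q$ in working precision already causes an error of this size.

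Rozlo\v{z}n\'{\i}k et al.\ \cite{RTSK} had obtained the same orders for Gram-Schmidt with reorthogonalization and for a method based on the eigenvalue decomposition of $A$. Later work extends repeated and shifted Cholesky $QR$ to this setting \cite{YNYF,FKNYY}, lowers the cost of modified Gram-Schmidt \cite{IY}, and develops Householder methods \cite{Shao,HS}. To our knowledge, neither worst case order has been improved for general $A$. For diagonal $A$, pivoted Householder $QR$ of $A^{1/2}Z$ has a row-wise backward error bound that does not depend on the weights \cite{PR,CH}. That bound refers to an exactly orthogonal factor, not the stored one, and contains a growth factor whose bound is exponential in $n$.

We improve both \eqref{old1} and \eqref{old2}. Suppose that $m^{3/2}nu\kappa(A)^{1/2}$ is less than a small absolute constant. The algorithm PIV-CHOLQR returns a permutation $\Pi$ and factors such that
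\begin{align}
\|Z\Pi-\tilde Q\tilde R\|_2&\le cn^2u\,\|Z\|_2,\label{new1}\\
\|\tilde Q^TA\tilde Q-I\|_2&\le cn^{3/2}u\,\|A\|_2^{1/2}\|\tilde Q\|_2\le cn^{3/2}u\,\kappa(A)^{1/2}.\label{new2}
\end{align}
The first bound does not depend on $A$, and the second has the square root of the condition factor in \eqref{old2}. Neither contains $m$ or an $\Oh(u^2)$ term. The matrix $Z$ may be rank deficient, and for fixed dimensions $\kappa(A)$ may be of order $u^{-2}$. Intermediate results are computed in doubled precision. The output, however, consists of the usual $mn+n(n+1)/2$ working precision numbers. They are the entries of $\tilde Q$ and of the three blocks in
\begin{equation}\label{format}
\tilde R=\begin{bmatrix}\tilde R_{11}&\tilde R_{11}\tilde W\\0&\tilde R_{22}\end{bmatrix},
\end{equation}
where $\tilde R_{11}$ and $\tilde R_{22}$ are upper triangular and the product $\tilde R_{11}\tilde W$ is left unevaluated.

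Doubled precision alone gives \eqref{new2}, as we show in Section~\ref{sec:pre}. This is an analogue of mixed precision Cholesky $QR$ in the Euclidean case \cite{YTD,CMS}. No amount of intermediate precision gives \eqref{new1} by itself, because rounding $Q$ can change $QR$ by as much as $u|Q||R|$. To obtain \eqref{new1} we round the leading columns of $Q$ one at a time, and let each column correct the errors of the earlier ones. Only the diagonal of $R$ then multiplies the rounding errors, and a suitable column order makes these products small. The corrections are confined to a block on which they do not destroy \eqref{new2}.

Several ingredients are known. The rounding is a triangular solve with accumulated inner products \cite{Wilk}, and it can also be read as Babai's nearest plane rule \cite{Babai}. The block is found by a determinant search of the kind used for strong rank-revealing $QR$ \cite{GE} and for bounded principal pivot transforms \cite{PS}. Within the block we use the V-BLAST ordering \cite{VB}.

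Section~\ref{sec:order} constructs the column order, and Section~\ref{sec:piv} proves \eqref{new1} and \eqref{new2}. Section~\ref{sec:explicit} gives bounds when every entry of $R$ must be stored explicitly. Section~\ref{sec:tight} shows that \eqref{new1} is impossible without pivoting and that the exponent $1/2$ in \eqref{new2} cannot be lowered.

\paragraph{Notation.}
Working precision is binary floating point with $p$ digits, $u=2^{-p}$, and no overflow or underflow. The entries of $A$ and $Z$ are working precision numbers. Rounding to the nearest such number is written $\rd$, so that
\[
|\rd(x)-x|\le u\min\{|x|,|\rd(x)|\}.
\]
Doubled precision is any arithmetic that contains these numbers and performs $+,-,*,/$ and the square root with relative error at most $cu^2$. It can be simulated in working precision with constant overhead \cite{Dekker}. Unless we say otherwise, every operation in the algorithms is done in doubled precision, and $\mathrm{qr}$ is Householder $QR$. The error bounds for the kernels are taken from \cite[Chapters 3, 8, 10, 19]{Higham}. We absorb their dimensional factors in
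\[
\eps=m^{3/2}nu^2 .
\]
The letter $c$ stands for absolute constants, not always the same one, and $c_0$ is a sufficiently small absolute constant on which they do not depend. We write $B_j$ for a column of $B$ and $B_{i,:}$ for a row. Absolute values and $\le$ act on entries, and $\preceq$ is the positive semidefinite order. All error bounds are homogeneous in $A$ and $Z$. In the derivations of Sections~\ref{sec:pre}--\ref{sec:explicit} we therefore scale all quantities so that $\|A\|_2=\|Z\|_2=1$. The theorems are stated without this scaling.

\section{Stability Analysis of PRE-CHOLQR in Doubled Precision}\label{sec:pre}

Algorithm~\ref{alg:pre} is PRE-CHOLQR \cite{LL}, run in doubled precision. We need bounds for it that have no higher order terms, so we give the analysis in full.

\begin{algorithm}[htbp]
\Input{$Z\in\R^{m\times n}$, $A\in\R^{m\times m}$ symmetric positive definite}
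\Output{$\hat Q\in\R^{m\times n}$, $\hat R\in\R^{n\times n}$ in doubled precision}
$[Y,S]=\mathrm{qr}(Z)$\;
$C=Y^T(AY)$\;
$U=\mathrm{chol}(C)$\;
$\hat Q=Y/U$\;
$\hat R=US$\;
\caption{PRE-CHOLQR}\label{alg:pre}
\end{algorithm}

The letters denote computed quantities. Only one triangle of $C$ is computed, so $C$ is symmetric. Let $\eta$ satisfy $\|C-Y^TAY\|_2\le\eta\|A\|_2$. In doubled precision we may take $\eta=c\eps$. We also allow the cheaper option of computing $A\rd(Y)$ in working precision, for which $\eta=cm^{3/2}nu$. The condition factor of the problem is
\[
\alpha=\|A\|_2^{1/2}\max_{0\ne x\in\mathrm{range}(Y)}\frac{\|x\|_2}{\|x\|_A},
\qquad 1\le\alpha\le\kappa(A)^{1/2}.
\]
Fix a parameter $\lambda\ge1$ and put $\mu=\lambda\alpha$. The main case is $\lambda=1$. We assume that
\begin{equation}\label{assume}
m^{3/2}nu\mu\le c_0,\qquad \eta\alpha^2\le c_0 .
\end{equation}
Since $n\le m$, the first condition implies
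\begin{equation}\label{small}
\eps\mu\le c_0u,\qquad n^{5/2}\eps\mu^2\le c_0^2,\qquad n^{5/2}u\mu\le c_0 .
\end{equation}
When $\eta=c\eps$, it also implies the second condition and gives $\eta\alpha^2\le u\alpha$.

The kernels satisfy
\begin{align}
Z=YS+\Delta Z,&\quad \|\Delta Z\|_2\le c\eps,\quad \|Y^TY-I\|_2\le c\eps,\label{k1}\\
U^TU=Y^TAY+\Delta C,&\quad \|\Delta C\|_2\le\eta+c\eps,\label{k2}\\
\hat QU=Y+\Delta Y,&\quad \|\Delta Y\|_2\le c\eps\|\hat Q\|_2\|U\|_2,\label{k3}\\
\hat R=US+\Delta R,&\quad \|\Delta R\|_2\le c\eps\|U\|_2\|S\|_2.\label{k4}
\end{align}
By \eqref{k1}, the smallest eigenvalue of $Y^TAY$ is $(1+\Oh(\eps))\alpha^{-2}$. By \eqref{assume}, $C$ is then positive definite with $\kappa(C)\le c\alpha^2$, and by \eqref{small} its Cholesky factorization does not break down. From \eqref{k2} we get $\|U\|_2\le2$ and $0.9\alpha\le\|U^{-1}\|_2\le1.1\alpha$. From \eqref{k3} we get $\|\hat Q-YU^{-1}\|_2\le c\eps\alpha\|\hat Q\|_2$. Hence
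\begin{equation}\label{norms}
\alpha/2\le\|\hat Q\|_2\le2\alpha,\qquad \|\hat Q-YU^{-1}\|_2\le c\eps\alpha^2,\qquad \|\hat R\|_2\le c .
\end{equation}
Since $Z-\hat Q\hat R=\Delta Z-\Delta Y S-\hat Q\Delta R$,
\begin{equation}\label{res0}
\|Z-\hat Q\hat R\|_2\le c\eps\alpha\le u/2 .
\end{equation}

For the loss of orthogonality we use the inequality
\begin{equation}\label{pert}
\|(B+\Delta)^TA(B+\Delta)-I\|_2\le\|B^TAB-I\|_2+4\|A^{1/2}\Delta\|_2,
\end{equation}
which holds when $\|B^TAB-I\|_2\le1$ and $\|A^{1/2}\Delta\|_2\le1$. For $B=YU^{-1}$ we have $B^TAB-I=-U^{-T}\Delta C\,U^{-1}$. Together with \eqref{norms}, this gives
\begin{equation}\label{orth0}
\|\hat Q^TA\hat Q-I\|_2\le c(\eta+\eps)\alpha^2\le c\eta\alpha^2+u\alpha .
\end{equation}

Now let $\tilde Q=\rd(\hat Q)$ and $\tilde R=\rd(\hat R)$. Then $|\hat Q\hat R-\tilde Q\tilde R|\le3u|\tilde Q||\tilde R|$ and $\|\tilde Q-\hat Q\|_2\le2n^{1/2}u\alpha$. Applying \eqref{res0}, \eqref{pert} and \eqref{orth0} gives a result that needs no pivoting.

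\begin{theorem}\label{thm:pre}
Assume \eqref{assume} with $\lambda=1$. The rounded factors $\tilde Q=\rd(\hat Q)$ and $\tilde R=\rd(\hat R)$ of Algorithm~\ref{alg:pre} satisfy
\begin{align*}
\|Z-\tilde Q\tilde R\|_2&\le u\|Z\|_2+3u\,\|\,|\tilde Q||\tilde R|\,\|_2\le cnu\alpha\|Z\|_2,\\
\|\tilde Q^TA\tilde Q-I\|_2&\le c\eta\alpha^2+cn^{1/2}u\alpha .
\end{align*}
\end{theorem}

\section{Choice of the Column Order}\label{sec:order}

The column order is computed from the small matrix $\hat R$. Using rough estimates of the two norms, choose a threshold $\tau$ with
\[
\tfrac12\le\lambda\tau\|\hat Q\|_2/\|Z\|_2\le2 .
\]
By \eqref{norms}, $\mu/4\le\tau^{-1}\le4\mu$. Let $\delta=1/(100n^2)$, and let $G$ be the computed, symmetric value of $\tau^{-2}\hat R^T\hat R+\delta I$. By \eqref{small} its rounding error has norm at most $c\eps\mu^2\le\delta/2$. Therefore
\begin{equation}\label{G}
\tfrac12\delta I\preceq G-\tau^{-2}\hat R^T\hat R\preceq\tfrac32\delta I,\qquad \|G\|_2\le c\mu^2,\qquad\kappa(G)\le cn^2\mu^2 .
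\end{equation}

For $L\subseteq\{1,\dots,n\}$ let $G_L$ be the principal submatrix indexed by $L$. Let $d(L)=\det G_L$, with $d(\emptyset)=1$, and define
\[
H=G_L^{-1},\qquad X=G_L^{-1}G_{L,L^c},\qquad N=G_{L^c}-G_{L^c,L}X .
\]
For $i\in L$ and $j\notin L$,
\begin{equation}\label{ratios}
\frac{d(L-i)}{d(L)}=H_{ii},\qquad \frac{d(L+j)}{d(L)}=N_{jj},\qquad
\frac{d(L-i+j)}{d(L)}=X_{ij}^2+H_{ii}N_{jj}.
\end{equation}
The first two identities are Cramer's rule and Schur's formula. The third follows from them and from $(G_{L+j}^{-1})_{ii}=H_{ii}+X_{ij}^2/N_{jj}$. We also use
\begin{equation}\label{schur}
N_{jj}=\min\{y^TGy:\ y\text{ is supported on }L+j,\ y_j=1\}.
\end{equation}

Algorithm~\ref{alg:order} first finds a set $L$ for which none of the ratios \eqref{ratios} is large. It then orders $L$ from the last position to the first.

\begin{algorithm}[htbp]
\Input{$G\in\R^{n\times n}$ symmetric positive definite}
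\Output{permutation $\Pi$, block size $k$}
$L=\emptyset$\;
\While{the largest of the computed numbers $H_{ii}$, $N_{jj}$, $|X_{ij}|$ exceeds $2$}{
replace $L$ by $L-i$, $L+j$ or $L-i+j$, according to which number is largest\;}
$k=|L|$, $L_k=L$, and put the indices outside $L$ in positions $k+1,\dots,n$\;
\For{$l=k,k-1,\dots,1$}{
put in position $l$ the index $i$ of the largest computed diagonal entry of $G_{L_l}^{-1}$\;
$L_{l-1}=L_l-i$\;}
\caption{ORDER}\label{alg:order}
\end{algorithm}

We first check that doubled precision suffices for these decisions. Each pass starts from a new Cholesky factorization of $G_L$. Each column of $H$ and $X$ is found by a linear solve, with relative error at most $c\eps\kappa(G)\le1/(100n^{1/2})$ in the 2-norm, by \eqref{small} and \eqref{G}. So the error in an entry of $H$ is at most $\max_iH_{ii}/100$, and the error in an entry of $X$ is at most $\max_{i,j}|X_{ij}|/100$. The number $N_{jj}$ is found by extending the factorization to $G_{L+j}$. The backward error is at most $c\eps\|G\|_2\le\sigma_{\min}(G)/200$, so by \eqref{schur} the relative error in $N_{jj}$ is at most $1/100$. A pass costs $\Oh(n^3)$ operations.

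It follows that the number selected in the first loop has exact value greater than $1.9$. By \eqref{ratios}, each pass multiplies $d(L)$ by more than $1.9$. Since $d(L)\le(c\mu^2)^n$, there are $\Oh(n\log(2\mu))$ passes. On exit the exact values satisfy
\begin{equation}\label{exit}
H_{ii}\le2.1,\qquad N_{jj}\le2.1,\qquad |X_{ij}|\le2.1 .
\end{equation}
In the second loop, the exact value of the selected entry is at least $0.98$ times the largest diagonal entry of $G_{L_l}^{-1}$.

Next we transfer these properties to computed triangular factors. Renumber the indices according to $\Pi$, and partition all matrices after position $k$, so that $G_{11}=G_L$. Empty blocks are ignored. Let $R$ be upper triangular with
\begin{equation}\label{near}
G':=\tau^{-2}R^TR=G+\Delta,\qquad\|\Delta\|_2\le2\delta .
\end{equation}
By \eqref{exit}, $\|H\|_2\le\mathrm{tr}\,H\le2.1n$, so $\|\Delta\|_2\|H\|_2\le0.05$. Hence
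\begin{equation}\label{equiv}
0.95\,G_{11}\preceq G'_{11}=\tau^{-2}R_{11}^TR_{11}\preceq1.05\,G_{11}.
\end{equation}
In particular, $\tau^2\|R_{11}^{-1}\|_F^2=\mathrm{tr}\,(G_{11}')^{-1}\le2.3n$. By \eqref{exit} we also have $\|X\|_F\le2.1\sqrt{k(n-k)}\le1.05n$. The matrix $W=R_{11}^{-1}R_{12}=(G'_{11})^{-1}G'_{12}$ satisfies
\[
\|W-X\|_2=\|(G'_{11})^{-1}(\Delta_{12}-\Delta_{11}X)\|_2\le2.3n\cdot2\delta(1+1.05n)\le0.1 .
\]
The squared column norms of $R_{22}/\tau$ are the minima \eqref{schur} for $G'$. Inserting the minimizer for $G$ bounds them by $N_{jj}+2\delta(1+\|X\|_2^2)\le c$.

Finally, let $T$ be any upper triangular matrix with
\begin{equation}\label{T}
0.9\,G_{11}\preceq\tau^{-2}T^TT\preceq1.1\,G_{11},
\end{equation}
and put $D=\diag(t_{11},\dots,t_{kk})$ and $K=T^{-1}D$. The matrix $K$ is unit upper triangular. Let $T'$ be the leading $l\times l$ block of $T$, and let $H'=(T')^{-1}(T')^{-T}$. Then $H'_{ll}=t_{ll}^{-2}$ and $(T^{-1})_{il}^2\le H'_{ii}$ for $i\le l$. By \eqref{T}, $\tau^2H'$ lies between $G_{L_l}^{-1}/1.1$ and $G_{L_l}^{-1}/0.9$. The choice made for position $l$ therefore gives
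\[
K_{il}^2\le\frac{H'_{ii}}{H'_{ll}}\le\frac{1.1}{0.9\cdot0.98}<4 .
\]
We have proved the following lemma.

\begin{lemma}\label{lem:order}
Assume \eqref{assume}, and scale so that $\|A\|_2=\|Z\|_2=1$. Algorithm~\ref{alg:order} stops after $\Oh(n^4\log(2\mu))$ operations. Every upper triangular $R$ that satisfies \eqref{near} also satisfies \eqref{equiv} and
\begin{equation}\label{blocks}
\|R_{11}^{-1}\|_F\le cn^{1/2}\mu,\qquad\|R_{11}^{-1}R_{12}\|_F\le cn,\qquad\|R_{22}\|_F\le cn^{1/2}/\mu .
\end{equation}
For every upper triangular $T$ that satisfies \eqref{T}, the entries of $K=T^{-1}D$ have magnitude at most $2$.
\end{lemma}

\section{Stability Analysis of PIV-CHOLQR}\label{sec:piv}

The complete method is Algorithm~\ref{alg:piv}. The superscripts $(1)$ and $(2)$ denote the first $k$ and the last $n-k$ columns of a matrix, and we write $Z\Pi=[Z^{(1)},Z^{(2)}]$. It is essential that the final loop uses the earlier columns after they have been rounded.

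\begin{algorithm}[htbp]
\Input{$Z\in\R^{m\times n}$, $A\in\R^{m\times m}$ symmetric positive definite, $\lambda\ge1$}
\Output{$\Pi$, and $\tilde Q$, $\tilde R_{11}$, $\tilde W$, $\tilde R_{22}$ in working precision}
$[\hat Q,\hat R]=\text{PRE-CHOLQR}(A,Z)$\;
form $\tau$ and $G$ as in Section~\ref{sec:order}, and set $[\Pi,k]=\text{ORDER}(G)$\;
$[V,R]=\mathrm{qr}(\hat R\Pi)$\;
$\tilde R_{11}=\rd(R_{11})$,\quad $\tilde W=\rd(R_{11}\backslash R_{12})$,\quad $\tilde R_{22}=\rd(R_{22})$\;
$\tilde Q^{(2)}=\rd(\hat QV^{(2)})$\;
\For{$j=1,\dots,k$}{
$\tilde Q_j=\rd\Big(\big((Z\Pi)_j-\sum_{i<j}\tilde Q_i\tilde r_{ij}\big)/\tilde r_{jj}\Big)$\;}
\caption{PIV-CHOLQR}\label{alg:piv}
\end{algorithm}

For the small $QR$ factorization there is an exactly orthogonal $\bar V$ such that
\[
\|V-\bar V\|_2\le c\eps,\qquad\|\hat R\Pi-\bar VR\|_2\le c\eps .
\]
Let $Q$ be the exact product $\hat Q\bar V$. It has the same norm and the same loss of orthogonality as $\hat Q$. By \eqref{norms} and \eqref{res0},
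\begin{equation}\label{E}
Z\Pi=QR+E,\qquad\|E\|_2\le c\eps\alpha\le u,\qquad\|R\|_2\le c .
\end{equation}
Moreover, $\tau^{-2}\|R^TR-\Pi^T\hat R^T\hat R\Pi\|_2\le c\eps\mu^2\le\delta/2$. Together with \eqref{G}, this shows that $R$ satisfies \eqref{near}, so Lemma~\ref{lem:order} applies.

Let $W=R_{11}^{-1}R_{12}$ exactly, and write $T=\tilde R_{11}$. From \eqref{blocks} and \eqref{small} we obtain
\begin{align}
T=(I+F)R_{11},\quad\|F\|_2&\le u\|R_{11}\|_F\|R_{11}^{-1}\|_2\le cnu\mu\le0.01,\label{F}\\
\|\tilde W-W\|_F&\le c\big(u+\eps\kappa(R_{11})\big)\|W\|_F\le cn^{3/2}u,\label{dW}\\
\|\tilde Q^{(2)}-Q^{(2)}\|_2&\le c\eps\alpha+cn^{1/2}u\alpha\le cn^{1/2}u\alpha .\label{dQ2}
\end{align}
By \eqref{F} and \eqref{equiv}, $T$ satisfies \eqref{T}. Also $\|T\|_F\le cn^{1/2}$ and $\|T^{-1}\|_F\le cn^{1/2}\mu$. Define $D$ and $K=T^{-1}D$ as in Section~\ref{sec:order}, and put
\[
\nu=\max\{n,\|K\|_F\}.
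\]
Lemma~\ref{lem:order} gives $\nu\le2n$. For use in Section~\ref{sec:explicit}, we keep $\nu$ in the bounds and assume only that $\nu\le cn^{3/2}$.

Consider step $j$ of the final loop, and let $y$ be the computed vector before it is rounded. By the standard bound for a substitution step \cite[Lemma 8.4]{Higham},
\[
\Big|y\,t_{jj}+\sum_{i<j}\tilde Q_it_{ij}-(Z\Pi)_j\Big|\le cnu^2\Big(|y||t_{jj}|+\sum_{i<j}|\tilde Q_i||t_{ij}|\Big).
\]
Since $|\tilde Q_j-y|\le u|\tilde Q_j|$, it follows that
\begin{equation}\label{solve}
\tilde Q^{(1)}T=Z^{(1)}+\Theta,\qquad|\Theta|\le u|\tilde Q^{(1)}D|+cnu^2|\tilde Q^{(1)}||T| .
\end{equation}
The first order term involves only the diagonal of $T$. We substitute $\tilde Q^{(1)}D=(Z^{(1)}+\Theta)K$ in that term and $\tilde Q^{(1)}=(Z^{(1)}+\Theta)T^{-1}$ in the other. This gives
\[
\|\Theta\|_F\le\big(u\|K\|_F+cnu^2\|T^{-1}\|_F\|T\|_F\big)(1+\|\Theta\|_F)\le(\nu u+cn^2u^2\mu)(1+\|\Theta\|_F).
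\]
By \eqref{small}, the first factor on the right is at most $2\nu u\le1/2$. Hence
\begin{equation}\label{Theta}
\|\Theta\|_F\le4\nu u .
\end{equation}
This is the representativity error in the first $k$ columns.

For the remaining columns, \eqref{E} gives $Z^{(2)}=(Z^{(1)}-E^{(1)})W+Q^{(2)}R_{22}+E^{(2)}$. Combining this with \eqref{solve},
\begin{align*}
\tilde Q^{(1)}T\tilde W+\tilde Q^{(2)}\tilde R_{22}-Z^{(2)}
&=\Theta\tilde W+Z^{(1)}(\tilde W-W)+(E^{(1)}W-E^{(2)})\\
&\quad+(\tilde Q^{(2)}-Q^{(2)})\tilde R_{22}+Q^{(2)}(\tilde R_{22}-R_{22}).
\end{align*}
By \eqref{blocks}, \eqref{E}, \eqref{dW} and \eqref{Theta}, the first three terms have norms at most $cn\nu u$, $cn^{3/2}u$ and $cnu$. In the last two terms the smallness of $R_{22}$ cancels the size of $Q$. By \eqref{blocks} and \eqref{dQ2}, their norms are at most $cnu\alpha/\mu\le cnu$. So, with $\tilde R$ as in \eqref{format},
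\begin{equation}\label{resnu}
\|Z\Pi-\tilde Q\tilde R\|_2\le cn\nu u .
\end{equation}

For the loss of orthogonality, \eqref{E}, \eqref{F} and \eqref{solve} give
\begin{equation}\label{dQ1}
\tilde Q^{(1)}-Q^{(1)}=Q^{(1)}\big((I+F)^{-1}-I\big)+(E^{(1)}+\Theta)T^{-1}.
\end{equation}
Multiply by $A^{1/2}$. Since $\|A^{1/2}Q\|_2\le2$, the first term then has norm at most $cnu\mu$. The second has norm at most $cn^{1/2}\nu u\mu$. Together with \eqref{dQ2} and \eqref{small}, we have
\[
\|A^{1/2}(\tilde Q-Q)\|_2\le cn^{1/2}\nu u\mu\le1 .
\]
Now \eqref{pert} and \eqref{orth0} give
\begin{equation}\label{orthnu}
\|\tilde Q^TA\tilde Q-I\|_2\le c\eta\alpha^2+cn^{1/2}\nu u\mu .
\end{equation}
Without the factor $A^{1/2}$, \eqref{dQ1} and \eqref{dQ2} give $\|\tilde Q-Q\|_2\le cn^{1/2}\nu u\mu\alpha\le\alpha/4$. Thus $\alpha/4\le\|\tilde Q\|_2\le3\alpha$. Inserting $\nu\le2n$ in \eqref{resnu} and \eqref{orthnu} completes the proof of our main theorem.

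\begin{theorem}\label{thm:main}
Assume \eqref{assume}. Then Algorithm~\ref{alg:piv} runs to completion, whatever the rank of $Z$. With $\tilde R$ given by \eqref{format}, its output satisfies $\alpha/4\le\|A\|_2^{1/2}\|\tilde Q\|_2\le3\alpha$ and
\begin{align}
\|Z\Pi-\tilde Q\tilde R\|_2&\le cn^2u\|Z\|_2,\label{main1}\\
\|\tilde Q^TA\tilde Q-I\|_2&\le c\eta\alpha^2+cn^{3/2}u\lambda\alpha .\label{main2}
\end{align}
In particular, if $\lambda=1$, the product with $A$ is computed in doubled precision, and $m^{3/2}nu\kappa(A)^{1/2}\le c_0$, then \eqref{new1} and \eqref{new2} hold.
\end{theorem}

\subsection{Comments}
The algorithm needs one product of $A$ with an $m\times n$ matrix and $\Oh(mn^2+n^4\log(2\mu))$ further operations. The term $n^4\log(2\mu)$ comes from refactoring in every pass of Algorithm~\ref{alg:order}, and we have not tried to reduce it. The final loop treats the rows of $Z$ independently.

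Suppose that the product with $A$ is computed in working precision, and that $\lambda=1$ and $m^{3/2}nu\alpha^2$ is sufficiently small. Then \eqref{main1} still holds, and \eqref{main2} becomes $cm^{3/2}nu\|A\|_2\|\tilde Q\|_2^2$, which has the form of \eqref{old2}. For dense $A$ and $m$ large relative to $n$, this product dominates the work. The dependence of \eqref{old1} on $A$ is then removed at no extra cost to leading order.

\section{Factorization with an Explicit $R$}\label{sec:explicit}

The form \eqref{format} is convenient for multiplying and solving with $\tilde R$. If the entries of $R$ are required, we evaluate $T\tilde W$ in doubled precision and round the result. Let $\tilde R'$ be the upper triangular working precision matrix obtained in this way. Then
\[
|\tilde R'_{12}-T\tilde W|\le2u|T||\tilde W| .
\]
Put $g_l=\|K_l\|_2\|(K^{-1})_{l,:}\|_2$. We have $\tilde Q_lt_{ll}=(Z^{(1)}+\Theta)K_l$ and $T_{l,:}=t_{ll}(K^{-1})_{l,:}$. Therefore
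\[
\|\,|\tilde Q^{(1)}||T|\,\|_2\le\sum_{l=1}^k\|\tilde Q_l\|_2\|T_{l,:}\|_2\le2\sum_{l=1}^kg_l .
\]
Since $\|\tilde W\|_F\le cn$, \eqref{resnu} gives
\begin{equation}\label{resexp}
\|Z\Pi-\tilde Q\tilde R'\|_2\le cnu\Big(\nu+\sum_{l=1}^kg_l\Big).
\end{equation}
For the order of Algorithm~\ref{alg:order}, the entries of $K$ are bounded by $2$. Back substitution gives $\|(K^{-1})_{l,:}\|_1\le3^{k-l}$. Hence $g_l\le2l^{1/2}3^{k-l}$ and $\sum_lg_l\le c3^n$. This bound is independent of $A$, but exponential in $n$. There are two ways to avoid the exponential factor.

The first is to take $\lambda\ge4\kappa(Z)$, when $Z$ has full rank. By \eqref{res0} and the choice of $\tau$,
\[
\frac{\sigma_{\min}(\hat R)}{\tau}\ge\frac{\sigma_{\min}(Z)-u}{\tau\|\hat Q\|_2}\ge\frac{\lambda}{2}\big(\sigma_{\min}(Z)-u\big)\ge1.9 .
\]
Then \eqref{G} and \eqref{schur} give $N_{jj}>2.1$ for every $j\notin L$. So \eqref{exit} forces $k=n$, and there is no block $\tilde W$.

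The second is to replace the second loop of Algorithm~\ref{alg:order} by a search over all orders of $L$. Shah and Urschel \cite{SU} proved that Gaussian elimination always admits a row order with polynomial growth. We need a statement of the same kind, and we take it from the following known result \cite[Prop.\ 3.5 and Thm 4.19]{BBL}. For a positive definite $G_L$, let $\pi_l$ be the probability distribution on the $l$-element subsets $M\subseteq L$ with $\pi_l(M)$ proportional to $d(M)$. Then $\pi_l$ stochastically dominates $\pi_{l-1}$. Equivalently, there is a random chain $\emptyset=L_0\subset L_1\subset\dots\subset L_k=L$ in which each $L_l$ has distribution $\pi_l$. Define
\[
\Phi(M)=|M|+\sum_{i\in M}\sum_{j\in L\setminus M}\frac{d(M-i+j)}{d(M)} .
\]
Every $l$-element set arises as $M-i+j$ in exactly $l(k-l)$ ways. As is usual in volume sampling \cite{DRVW}, this count gives the mean of $\Phi$ under $\pi_l$, which is $l+l(k-l)$. So some chain has $\sum_l\Phi(L_l)\le n^3$.

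Each ratio in $\Phi(M)$ is the quotient of $d(M-i+j)/d(M-i)$ and $d(M)/d(M-i)$. Both numbers have the form \eqref{schur}, and Section~\ref{sec:order} shows that they are computed with relative error at most $1/100$. A shortest path computation on the subsets of $L$ therefore finds a chain with
\[
\sum_l\Phi(L_l)\le2n^3
\]
in $\Oh(2^nn^3)$ operations. We order $L$ by this chain. The proofs of \eqref{equiv} and \eqref{blocks} did not use the order within $L$, so these bounds still hold, and $T$ still satisfies \eqref{T}.

Let $P^{[l]}=T^{-1}\diag(I_l,0)\,T$. Its nonzero rows are $[\,I_l,X'\,]$, where $X'$ is the matrix $X$ of Section~\ref{sec:order} formed from $\tau^{-2}T^TT$ and the set $L_l$. By \eqref{ratios}, $(X'_{ij})^2$ is at most the corresponding determinant ratio of $\tau^{-2}T^TT$. By \eqref{schur} and \eqref{T}, that ratio is at most $1.1/0.9$ times the ratio for $G$. Thus $\|P^{[l]}\|_F^2\le2\Phi(L_l)$. Since
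\[
K_l(K^{-1})_{l,:}=P^{[l]}-P^{[l-1]},
\]
we obtain $\sum_lg_l^2\le cn^3$, and so $\sum_lg_l\le cn^2$. The rows of $K^{-1}$ have norm at least $1$, so we also obtain $\nu\le cn^{3/2}$. Inserting these estimates in \eqref{orthnu} and \eqref{resexp} proves the last part of the next theorem.

\begin{theorem}\label{thm:explicit}
Assume \eqref{assume}. In each case below, $\tilde Q$ and the upper triangular $\tilde R'$ are explicit working precision matrices.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:piv} gives \eqref{main2} and $\|Z\Pi-\tilde Q\tilde R'\|_2\le cn3^nu\|Z\|_2$.
\item[(b)] If $Z$ has full rank and $\lambda\ge4\kappa(Z)$, then $\tilde R'=\tilde R$, so \eqref{main1} and \eqref{main2} hold for $\tilde R'$.
\item[(c)] If $L$ is ordered by the shortest path search, at an extra cost of $\Oh(2^nn^3)$ operations, then
\[
\|Z\Pi-\tilde Q\tilde R'\|_2\le cn^3u\|Z\|_2,\qquad
\|\tilde Q^TA\tilde Q-I\|_2\le c\eta\alpha^2+cn^2u\lambda\alpha .
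\]
\end{enumerate}
\end{theorem}

With $\lambda=4\kappa(Z)$ and a doubled precision product with $A$, part (b) gives errors of order $u\|Z\|_2$ and $u\kappa(Z)\kappa(A)^{1/2}$. The corresponding worst case orders for CHOLQR in \cite[Section 2]{LL} are $u\kappa(A)^{1/2}\|Z\|_2$ and $u\kappa(Z)^2\kappa(A)$.

\section{Tightness of the Bounds}\label{sec:tight}

The two examples below apply to every working precision matrix $Q$ and every real upper triangular $R$. They therefore restrict all algorithms, whatever their cost and intermediate precision. Let $s$ be a small power of two, and put $h=u/s$. We use only one property of the number system:
\begin{equation}\label{grid}
\text{a working precision number of magnitude at least $1/(2s)$ lies in $h\mathbb Z$.}
\end{equation}
The constants in $\Oh(\cdot)$ are absolute.

\subsection{Representativity without pivoting}

Let $m>n\ge2$ and $u\le s^3$, so that $h\le s^2$. With $e_i$ the coordinate vectors, take
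\begin{gather*}
A=\diag(1,\,s^2/2,\,s^2/2,\,1,\dots,1),\\
Z_1=se_1+e_2+e_3,\qquad Z_2=e_1+\tfrac h8(e_2-e_3),\qquad Z_j=e_{j+1}\quad(3\le j\le n).
\end{gather*}
Then $\kappa(A)=2s^{-2}$. For small $s$ we have $\|Z\|_2\le2$ and $\kappa(Z)\le2$. Suppose that $\|Q^TAQ-I\|_2\le s$, and put $\rho=\|Z-QR\|_2$. We show that $\rho\ge h/c$, and for this we may assume $\rho\le h$. After changing signs in $Q$ and $R$, we may also assume $r_{11},r_{22}\ge0$.

The first column gives $Q_1r_{11}=Z_1+\Oh(s^2)$. Since $\|Z_1\|_A=\sqrt2\,s$ and $\|Q_1\|_A=1+\Oh(s)$,
\[
r_{11}=\sqrt2\,s\,(1+\Oh(s)),\qquad\|Q_1-Z_1/(\sqrt2\,s)\|_A=\Oh(s).
\]
The second column gives $Q_1r_{12}+Q_2r_{22}=Z_2+\Oh(s^2)$. Taking $A$-norms shows that $r_{12}^2+r_{22}^2=1+\Oh(s)$. Taking the $A$ inner product with $Q_1$, and using $Z_1^TAZ_2=s$, we then find
\[
r_{12}=2^{-1/2}+\Oh(s),\qquad r_{22}=2^{-1/2}+\Oh(s).
\]
For $i=2,3$, the two column equations now show that $q_{i1}$ and $-q_{i2}$ both equal $(1+\Oh(s))/(\sqrt2\,s)$. For small $s$ these four entries lie in $h\mathbb Z$, by \eqref{grid}.

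Let $a=q_{21}-q_{31}$ and $b=q_{22}-q_{32}$. Subtracting row $3$ of the residual from row $2$ gives
\[
|a|r_{11}\le2\rho,\qquad|ar_{12}+br_{22}-h/4|\le2\rho .
\]
Hence $|a|\le c\rho/s$, and
\[
|(a+b)r_{22}-h/4|\le2\rho+|a|\,|r_{12}-r_{22}|\le c\rho .
\]
Since $a+b\in h\mathbb Z$ and $r_{22}\ge1/2$, the left side is at least $h/4$. This proves the claim.

\begin{theorem}\label{thm:low1}
There is an absolute constant $c_1>0$ with the following property. Let $m>n\ge2$, and let $s$ be a power of two with $u^{1/3}\le s\le c_1$. There are working precision matrices $A$ and $Z$, with $A$ diagonal, $\kappa(A)=2s^{-2}$ and $\kappa(Z)\le2$, such that
\[
\|Q^TAQ-I\|_2\le\kappa(A)^{-1/2}\quad\Longrightarrow\quad\|Z-QR\|_2\ge c_1u\kappa(A)^{1/2}\|Z\|_2
\]
for every working precision $Q$ and every real upper triangular $R$.
\end{theorem}

A loss of orthogonality of order $u\kappa(A)$ meets the hypothesis once $u\kappa(A)^{3/2}$ is small enough. In this range the worst case order of \eqref{old1} is therefore optimal without pivoting. The constant residuals that most algorithms show on the test matrices of \cite{LL} cannot extend to all inputs.

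\subsection{Loss of orthogonality with any pivoting}

Let $m\ge n\ge2$ and $\sqrt{2u}\le s\le1/8$. On $[s^2,s^2+u]$, the function $f(\beta)=(\beta/(2-\beta))^{1/2}$ has derivative $\beta^{-1/2}(2-\beta)^{-3/2}$, which lies between $1/(4s)$ and $1/(2s)$. So $f(s^2+u)-f(s^2)$ lies in $[h/4,h/2]$, and we can choose $\beta\in\{s^2,s^2+u\}$ with
\begin{equation}\label{far}
\mathrm{dist}(f(\beta),h\mathbb Z)\ge h/8 .
\end{equation}
The number $b=1-\beta$ is a multiple of $u$ in $[1/2,1)$, so it is a working precision number. Take
\[
A=\begin{bmatrix}1&-b\\-b&1\end{bmatrix}\oplus I_{m-2},\qquad Z=[e_1,\dots,e_n].
\]
Then $s^{-2}\le\kappa(A)\le2s^{-2}$. For any permutation $\Pi$, put $E=Z\Pi-QR$, $\rho=\|E\|_2$ and $\omega=\|Q^TAQ-I\|_2$. We show that
\begin{equation}\label{contra}
\rho\le\gamma\min\{h/s,\,u^{1/2}\},\qquad\omega\le\gamma h
\end{equation}
cannot both hold if $\gamma$ is a small absolute constant.

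Suppose that they do. The singular values of $A^{1/2}Q$ and of $QR$ then lie in $[1/2,2]$. It follows that $\|Q\|_2\le c/s$, $\|R\|_2\le c$ and $\|R^{-1}\|_2\le c/s$. By symmetry we may assume that $e_1$ precedes $e_2$ in $Z\Pi$. Let $j$ be the position of $e_2$, and write $q=Q_j=(x,y,w^T)^T$ with $w\in\R^{m-2}$.

If $e_l$ is in position $i<j$, then $e_l=QR_i+E_i$ and $r_{ji}=0$, so
\[
(Aq)_l=R_i^T(Q^TAQ-I)_j+E_i^TAq .
\]
The vector of all these entries of $Aq$ has norm at most $c\omega+\rho\|Aq\|_2$. For $l\ge3$ they are also entries of $w$. The remaining entries of $w$ are entries of $-E(R^{-1})_j$, because $q=(Z\Pi-E)(R^{-1})_j$ and $R^{-1}$ is upper triangular. Put $\xi=(Aq)_1=x-by$. Since $\|Aq\|_2\le c$, we obtain
\[
\|w\|_2\le c(\omega+\rho/s),\qquad|\xi|\le c\omega+\rho\|Aq\|_2 .
\]
Now $(Aq)_2=(1-b^2)y-b\xi$ and $1-b^2\le3s^2$, so $\|Aq\|_2\le2|\xi|+cs+\|w\|_2$. With \eqref{contra} this gives
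\[
|\xi|\le c(\omega+\rho s+\rho^2/s)\le c\gamma h .
\]
From $q^TAq=\xi^2+(1-b^2)y^2+\|w\|_2^2$ we get $(1-b^2)y^2=1+\Oh(\gamma h/s)$, where $h/s\le1/2$. Since $\beta(1-b^2)^{-1/2}=f(\beta)\le s$,
\[
\beta|y|=f(\beta)+\Oh(\gamma h).
\]
For small $\gamma$ we also have $|y|\ge0.55/s$ and $|x|\ge b|y|-|\xi|\ge1/(2s)$. Thus $x-y\in h\mathbb Z$ by \eqref{grid}. But $\beta y=\xi-(x-y)$, so $f(\beta)$ is within $c\gamma h$ of $h\mathbb Z$. This contradicts \eqref{far}. Taking $c_2=\gamma/2$ gives the following theorem.

\begin{theorem}\label{thm:low2}
There is an absolute constant $c_2>0$ with the following property. Let $m\ge n\ge2$, let $Z=[e_1,\dots,e_n]$, and let $s$ be a power of two with $\sqrt{2u}\le s\le1/8$. There is a working precision matrix $A$, with $s^{-2}\le\kappa(A)\le2s^{-2}$, such that
\[
\|Z\Pi-QR\|_2\le c_2\min\{u\kappa(A),u^{1/2}\}\quad\Longrightarrow\quad\|Q^TAQ-I\|_2\ge c_2u\kappa(A)^{1/2}
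\]
for every permutation $\Pi$, every working precision $Q$ and every real upper triangular $R$.
\end{theorem}

Fix the dimensions, and let $\kappa(A)$ be large and $u\kappa(A)$ small. A residual of order $u$, or even of order $u\kappa(A)^{1/2}$, then meets the hypothesis. So the exponent in \eqref{new2} cannot be lowered, even at the price of returning to \eqref{old1}.

\subsection{Accuracy of the product with $A$}

Suppose that an algorithm sees $A$ only through products $Ax$, returned with arbitrary errors of norm at most $\eta\|A\|_2\|x\|_2$. Exact answers for $A$ are also admissible answers for $A'=A+\eta\|A\|_2I$, so the algorithm may return the same $Q$ for both matrices. Since $\|Q^TA'Q-Q^TAQ\|_2=\eta\|A\|_2\|Q\|_2^2$, one of the two losses of orthogonality is at least half of this amount. In this model the term $\eta\alpha^2$ in \eqref{main2} cannot be removed. The view of \cite{LL} that \eqref{old2} is best possible is thus correct when $A$ is available only through such products with $\eta$ of order $u$.

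\section{Conclusion}

When $m^{3/2}nu\kappa(A)^{1/2}$ is small, an oblique $QR$ factorization with column pivoting can be stored in working precision with a relative residual of order $u$ and a loss of orthogonality of order $u\kappa(A)^{1/2}$. PIV-CHOLQR attains both bounds, using doubled precision internally and a single product with $A$. The examples of Section~\ref{sec:tight} show that the first bound requires pivoting and that the second has the optimal dependence on $\kappa(A)$.

For arbitrary $Z$, we have obtained polynomial constants at polynomial cost only with $R$ in the form \eqref{format}. For an explicit $R$, Theorem~\ref{thm:explicit} has an exponential constant, a factor $\kappa(Z)$, or an exponential search. We do not claim that the powers of $n$ are sharp, and we have not measured the performance of the algorithm.

\end{document}
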